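# Optimal smoothing for finite min–max–min problems and the limits of computing it

Claude

*Autonomous unpublished manuscript*

**Abstract** A max–min function of $N$ variables can have exponentially many rows, and exponential smoothing of its two operators can then have an error proportional to $N$. We replace that smoothing by the logarithm of the value of a convex quadratic program. For every max–min function, the product of the error and the curvature in the maximum norm is then at most $\ln N$, which is optimal in the worst case up to a constant. For polynomially bounded arguments, the smoothing is computable in polynomial time whenever a row of least total weight is. We then show that evaluating the function is not enough. With polynomially many function values, the best product in the worst case is $\sqrt N$, up to a logarithmic factor. If indistinguishability obfuscation and injective one-way functions exist, no polynomial-time procedure guarantees $N^{1/2-\nu}$ for any $\nu>0$, even when it is given a ReLU network for the function. Under these assumptions, the same barrier holds for Euclidean smoothing of Lipschitz functions given by circuits.

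## 1 Introduction

We study the smoothing of the finite min–max–min problem

$$\min_{x\in\mathbb R^n}\ \Phi(x)=\Psi(f_1(x),\dots,f_N(x)),\qquad \Psi(y)=\max_{i\in I}\min_{j\in J_i}y_j. \tag{1}$$

The $f_j$ are smooth, $N\ge2$, and the *rows* $J_i$ are nonempty subsets of $\{1,\dots,N\}$. We write $M_I=|I|$ and $M_J=\max_i|J_i|$, and call $\Psi$ a *max–min function*.

Problems of this form arise in engineering design [1,2] and in shape comparison [3]. Every nested expression in max and min can be written as in (1). So can quantiles and the values of bottleneck path and assignment problems [4]. In these cases the rows overlap, and $M_I$ can be exponential in $N$.

We call a differentiable function $g$ a *$(\delta,K)$-smoothing* of $\Psi$ if, for all $y$ and $h$,

$$|g(y)-\Psi(y)|\le\delta,\qquad |g(y+h)-g(y)-\langle\nabla g(y),h\rangle|\le \frac K2\|h\|_\infty^2. \tag{2}$$

With the maximum norm, composition with Lipschitz functions $f_j$ introduces no further dependence on $N$. Replacing $g$ by $\lambda g(\cdot/\lambda)$ gives a $(\lambda\delta,K/\lambda)$-smoothing. As in the convex theory [5,6], the relevant quantity is therefore the *cost* $\delta K$.

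Tsoukalas, Parpas and Rustem [1] smooth both operators and obtain

$$\frac1\epsilon\ln\left(\sum_{i\in I}\frac{1}{\sum_{j\in J_i}\exp(-\epsilon y_j)}\right)+\frac{\ln M_J}{\epsilon}. \tag{3}$$

This function decreases in $\epsilon$ and exceeds $\Psi$ by at most $\ln(M_IM_J)/\epsilon$. Both its error and the work of evaluating it grow with the number of rows. Smoothing a dynamic program operator by operator gives error bounds that grow with the length of the program [7]. Randomized smoothing [8] needs only function values, but its general cost bound is of order $\sqrt N$.

Lipschitz functions on Hilbert spaces have dimension-free smoothings [9]. The bare existence of a smoothing of $\Psi$ with cost $O(\ln N)$ can similarly be deduced from Kryštof's form of Ilmanen's insertion lemma [10]. These arguments give no efficient algorithm. Kornowski and Shamir [11] proved that efficient black-box smoothing in Euclidean space must lose about the square root of the dimension, under locality and translation-invariance hypotheses on the smoother. Jordan et al. [12] use access to a network computing the function to smooth it deterministically, with a curvature bound that can be exponential in the size of the network. We ask when a good smoothing can be computed, and whether having a program for the function is enough.

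In Sect. 2 we give an explicit smoothing of cost at most $\ln N$ for every max–min function. It equals (3) for disjoint rows, and it can be computed whenever a row of least total weight can be found. In Sect. 3 we use it in a steepest-descent algorithm. In Sect. 4 we prove that polynomially many function values allow only a cost of about $\sqrt N$, with no locality or invariance hypothesis. In Sect. 5 we prove, under two cryptographic assumptions, that a program for the function does not improve this exponent. Sect. 6 contains an example.

## 2 Smoothing of max–min functions with overlapping rows

Let $P\subset[0,1]^N$ be the convex hull of the indicator vectors of the rows. For $\epsilon>0$ set

$$R(y)=\min_{\eta\in P}\sum_{j=1}^N\eta_j^2e^{-\epsilon y_j},\qquad \Psi_\epsilon(y)=-\frac1\epsilon\ln\frac{R(y)}{M_J}. \tag{4}$$

The number $1/R$ is known as the 2-modulus of the family of rows [13,14]. For paths in an undirected graph it is the effective conductance. Its concavity and differentiability in the weights are known [14,15], and Proposition 2.2 rests on the same variational principle.

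Proposition 2.1 shows that $M_I$ can be replaced by $\min\{M_I,N\}$ in the error bound of [1].

**Proposition 2.1** *For every $y$,*

$$\Psi(y)\le\Psi_\epsilon(y)\le\Psi(y)+\frac{\ln\left(M_J\min\{M_I,N\}\right)}{\epsilon}.$$

*If the rows are disjoint, then $\Psi_\epsilon$ equals (3).*

*Proof* The indicator of a maximizing row gives $R\le M_Je^{-\epsilon\Psi}$. Choose a minimizing index in each row, and let $C$ be the set of chosen indices. Then $|C|\le\min\{M_I,N\}$ and $y_j\le\Psi$ on $C$. Every $\eta\in P$ has $\sum_{j\in C}\eta_j\ge1$, so $R\ge e^{-\epsilon\Psi}/|C|$ by the Cauchy–Schwarz inequality.

For disjoint rows put $R_i=\sum_{j\in J_i}e^{-\epsilon y_j}$. Then $R$ is the minimum of $\sum_i\lambda_i^2R_i$ over probability vectors $\lambda$, which is $(\sum_i1/R_i)^{-1}$. □

For fixed $y$, let $\eta^*$ be the unique minimizer in (4), and put

$$r_j=e^{-\epsilon y_j},\qquad \mu_j=\frac{r_j(\eta_j^*)^2}{R(y)}.$$

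Then $\mu$ is a probability vector, and the optimality of $\eta^*$ gives

$$\sum_jr_j\eta_j^*\eta_j\ge R(y),\qquad\forall\eta\in P+\mathbb R^N_+. \tag{5}$$

**Proposition 2.2** *For every $h$,*

$$-\frac1\epsilon\ln\sum_j\mu_je^{-\epsilon h_j}\le\Psi_\epsilon(y+h)-\Psi_\epsilon(y)\le\frac1\epsilon\ln\sum_j\mu_je^{\epsilon h_j}.$$

*Consequently $\nabla\Psi_\epsilon(y)=\mu$, and $\Psi_\epsilon$ satisfies the second inequality of (2) with $K=\epsilon$.*

*Proof* Using $\eta^*$ at $y+h$ gives $R(y+h)\le R(y)\sum_j\mu_je^{-\epsilon h_j}$, which is the left inequality. For $\eta\in P$, (5) and the Cauchy–Schwarz inequality give

$$R(y)^2\le\Big(\sum_jr_je^{\epsilon h_j}(\eta_j^*)^2\Big)\Big(\sum_jr_je^{-\epsilon h_j}\eta_j^2\Big).$$

Minimizing over $\eta$ yields $R(y)\le R(y+h)\sum_j\mu_je^{\epsilon h_j}$, which is the right inequality. Hoeffding's lemma gives

$$\ln\sum_j\mu_je^{\pm\epsilon h_j}\le\pm\epsilon\langle\mu,h\rangle+\frac{\epsilon^2}2\|h\|_\infty^2,$$

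and the remaining claims follow. □

The monotonicity used in [1] is preserved, with the same correction term.

**Proposition 2.3** *$\Psi_\epsilon(y)$ is nonincreasing in $\epsilon$.*

*Proof* We have

$$e^{-\Psi_\epsilon(y)}=\min_{\eta\in P}\Big(\sum_j\frac{\eta_j^2}{M_J}(e^{-y_j})^\epsilon\Big)^{1/\epsilon}.$$

The weights $\eta_j^2/M_J$ sum to at most one. Placing the remaining weight on the value zero turns each expression into a power mean, which is nondecreasing in $\epsilon$. □

**Theorem 2.4** *For every max–min function of $N$ variables, $\Psi_\epsilon-(\ln N)/\epsilon$ is a smoothing of cost at most $\ln N$. Every smoothing of $\max_jy_j$ has cost at least $\lfloor\log_2N\rfloor/4$.*

*Proof* The first claim follows from Propositions 2.1 and 2.2. The second uses the random-walk argument familiar from prediction with expert advice [16]. Let $T=\lfloor\log_2N\rfloor$, index $2^T$ coordinates by $\sigma\in\{\pm1\}^T$, and keep the others at zero. For independent random signs $\xi_l$, put $y^k_\sigma=K^{-1}\sum_{l\le k}\sigma_l\xi_l$. The increments have conditional mean zero and norm $1/K$, while $\max_\sigma y^T_\sigma=T/K$. Hence (2) gives

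$$T/K-2\delta\le\mathbb Eg(y^T)-g(0)\le T/(2K).\qquad\square$$

The *min-sum problem* of $\Psi$ is to find a row of least total weight, given nonnegative rational weights on the indices.

**Theorem 2.5** *Given an oracle for the min-sum problem and rational $y$, $\epsilon>0$ and $\beta\in(0,1)$, one can compute $\Psi_\epsilon(y)$ within $\beta/\epsilon$ and $\nabla\Psi_\epsilon(y)$ within $\beta$ in the $\ell_1$ norm. The time is polynomial in $N$, $\epsilon\|y\|_\infty$ and the encoding lengths of $y,\epsilon,\beta$.*

*Proof* The minimum in (4) is unchanged if $P$ is replaced by $(P+\mathbb R^N_+)\cap[0,2]^N$. This set contains $[1,2]^N$. The oracle optimizes linear functions over $P+\mathbb R^N_+$, so the set has a polynomial-time separation procedure, by the equivalence of optimization and separation for rational polyhedra [17].

The logarithms of $R$ and of the $r_j$ are bounded in absolute value by $\epsilon\|y\|_\infty+\ln N$. The ellipsoid method [17] therefore finds, in the stated time, a feasible $\hat\eta$ with objective value at most $(1+\beta^2/16)R$. This gives the value. By (5),

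$$\sum_jr_j(\hat\eta_j-\eta_j^*)^2\le\beta^2R/16.$$

Let $a_j=\eta_j^*\sqrt{r_j/R}$, so that $\|a\|_2=1$ and $\mu_j=a_j^2$. The corresponding vector for $\hat\eta$ has norm at least one and lies within $\beta/4$ of $a$. Its projection $\hat a$ on the unit ball is its normalization, and also lies within $\beta/4$ of $a$. Thus $\sum_j|\hat a_j^2-\mu_j|\le\beta/2$, which leaves room for rounding. □

Theorem 2.5 covers directed paths, perfect matchings, matroid bases and order statistics. The function $-\Psi(-y)$ is the max–min function whose rows are the sets meeting every $J_i$ [4], so a min-sum oracle for those sets also suffices for cost $\ln N$. This covers Steiner trees, through minimum cuts.

For a formula in max and min with $S$ leaves, regard the leaves as distinct variables. Its min-sum problem is solved by recursion, and identifying variables afterwards preserves (2). The cost is thus at most $\ln S$, whatever the depth.

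## 3 A steepest-descent algorithm

Write $\Phi_i=\min_{j\in J_i}f_j$ and $\Phi_\epsilon=\Psi_\epsilon\circ f$. We call $x$ *$(\tau,\delta)$-stationary* if there are weights $\mu_{ij}\ge0$, $j\in J_i$, summing to one, such that

$$\Big\|\sum_{i,j}\mu_{ij}\nabla f_j(x)\Big\|_2\le\tau,\qquad\sum_{i,j}\mu_{ij}\big[(f_j(x)-\Phi_i(x))+(\Phi(x)-\Phi_i(x))\big]\le\delta.$$

For $\tau=\delta=0$ this is Polak's necessary condition [18], which is the one used in [1].

**Lemma 3.1** *Every $x$ is $(\tau,\delta)$-stationary with $\tau=\|\nabla\Phi_\epsilon(x)\|_2$ and $\delta=(3+6\ln N)/\epsilon$.*

*Proof* Let $y=f(x)$, and write $\eta^*$ as a convex combination of the rows with weights $\lambda_i$. By (5), $\sum_{j\in J_i}r_j\eta_j^*\ge R$ for every row. The $\lambda$-average of these sums is $R$, so equality holds when $\lambda_i>0$. Hence $\mu_{ij}=\lambda_ir_j\eta^*_j/R$ has marginals $\lambda$ and $\mu$, and $r_j\eta_j^*\le R$ for all $j$. The bounds on $R$ in Proposition 2.1 give

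$$\eta_j^*\le Ne^{-\epsilon(\Phi-y_j)},\qquad\mu_j\le Ne^{-\epsilon(y_j-\Phi)}.$$

Under the weights $\mu_{ij}$, each of the events $\Phi-\Phi_i>a$ and $y_j-\Phi>a$ therefore has probability at most $N^2e^{-\epsilon a}$. Integrating, both quantities have mean at most $(1+2\ln N)/\epsilon$. The expression in brackets equals $(y_j-\Phi)+2(\Phi-\Phi_i)$. □

Assume that $\|\nabla f_j\|_2\le L_0$, that each $\nabla f_j$ is $L_1$-Lipschitz, and that $\Phi$ is bounded below.

**Algorithm 1** Steepest descent

1. Choose $x_0$ and $0<\epsilon_0\le\epsilon_1\le\cdots$, and set $k=0$.
2. Solve (4) at $y=f(x_k)$ with $\epsilon=\epsilon_k$, and set $h_k=-\sum_j\mu_j\nabla f_j(x_k)$.
3. Set $x_{k+1}=x_k+h_k/(L_1+\epsilon_kL_0^2)$, increase $k$ by one, and return to step 2.

**Proposition 3.2** *Under these assumptions,*

$$\sum_k\frac{\|h_k\|_2^2}{2(L_1+\epsilon_kL_0^2)}\le\Phi(x_0)-\inf\Phi+\frac{2\ln N}{\epsilon_0}.$$

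*With $\epsilon_k=\epsilon=(3+6\ln N)/\delta$, a $(\tau,\delta)$-stationary point is reached within $2(L_1+\epsilon L_0^2)(\Phi(x_0)-\inf\Phi+\delta)/\tau^2$ iterations, independently of $M_I$.*

*Proof* Proposition 2.2 gives

$$\Phi_\epsilon(x+d)\le\Phi_\epsilon(x)+\langle\nabla\Phi_\epsilon(x),d\rangle+\tfrac12(L_1+\epsilon L_0^2)\|d\|_2^2.$$

Step $k$ therefore decreases $\Phi_{\epsilon_k}$ by at least the $k$th term of the sum. Add these inequalities using Propositions 2.1 and 2.3, and apply Lemma 3.1. □

## 4 Smoothing from function values

We now normalize the error to one. A *smoothing procedure with curvature $K$* associates a $(1,K)$-smoothing $g$ with its input $\Psi$ and a random seed. Given a rational point $y$ with $\|y\|_\infty\le N$, it uses the seed and fresh randomness to return a vector $p$ with

$$\mathbb E\|p-\nabla g(y)\|_1\le1/N.$$

The function $g$ is fixed before $y$ is given. A method that computes values of $g$ to any inverse-polynomial accuracy yields such a procedure by finite differences. With a min-sum oracle, Sect. 2 gives $K=\ln N$.

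**Theorem 4.1** *There is an absolute constant $c>0$ with the following property. If a smoothing procedure works for all max–min functions of $N$ variables, and accesses $\Psi$ only through at most $Q\ge1$ values per call, then*

$$K\ge c\sqrt{N/\ln(QN)}.$$

*There is such a procedure with $Q=N^3$ and $K=\pi\sqrt N$.*

The evaluation points may be chosen adaptively anywhere in $\mathbb R^N$. From [11] we take the idea of a staircase that rises in a hidden direction. Here the staircase follows a random circle, so that the position does not reveal the direction of motion.

We describe the construction with $q$ blocks of $b=\lfloor N/q\rfloor$ variables. Theorem 4.1 needs only $q=1$, and Sect. 5 needs larger $q$. Any remaining variables are unused, and the corresponding entries below are zero. Put $\Lambda=8000q$ and $\gamma=1/(20m)$, where the integer $m$ satisfies

$$m\ge16\Lambda,\qquad e^{-\gamma^2b/2}\le N^{-5}. \tag{6}$$

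In particular $N\ge800m^2$.

Let $\Delta=\pi/(2m)$. Draw independent phases $\varphi_j$ uniformly from $\{(k+\frac12)\Delta:0\le k<4m\}$. For $t=0,\dots,m$, let $u_j^t$ and $v_j^t$ be $\cos(\varphi_j-t\Delta)$ and $\sin(\varphi_j-t\Delta)$, truncated towards zero to multiples of $N^{-2}$. Put $y^t=\Lambda u^t$. With $\vartheta=(t'-t)\Delta$, the identities

$$u^{t'}=\cos\vartheta\,u^t+\sin\vartheta\,v^t,\qquad v^t=\cos\vartheta\,v^{t'}+\sin\vartheta\,u^{t'} \tag{7}$$

hold up to $3N^{-2}$ in each entry. Also $\|u^{t'}-u^t\|_\infty\le2|t'-t|/m$.

For fixed $t$, write

$$\varphi_j-t\Delta\equiv w_j\alpha_j\pmod{2\pi},\qquad\alpha_j\in(0,\pi),\quad w_j\in\{\pm1\}. \tag{8}$$

The signs $w_j$ are uniform, mutually independent, and independent of $\alpha$. The vector $\alpha$ determines $u^t$ and all $|v_j^t|$, and $v_j^t=w_j|v_j^t|$.

For $s\in[-1,1]^{qb}$ and each block $l$, define

$$A_{t,l}(s)=\frac1b\sum_{j\in\text{block }l}s_ju_j^t,\qquad B_{t,l}(s)=\frac1b\sum_{j\in\text{block }l}s_jv_j^t.$$

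Let $A_t$ be the $\lceil q/4\rceil$th smallest of the $A_{t,l}$, and let $B_t$ be the $\lceil q/2\rceil$th smallest of the $|B_{t,l}|$. Set

$$H_t=\min\{t/m,\ A_t-\tfrac14\}-16\max\{B_t-\gamma,0\},\qquad H=\max\{0,H_0,\dots,H_m\}.$$

Order statistics are 1-Lipschitz in the maximum norm, so

$$0\le H\le\tfrac34,\qquad|H(s)-H(s')|\le17\|s-s'\|_1/b. \tag{9}$$

Call $s$ *$t$-blind* if $|B_{t,l}(s)|>\gamma$ for at most $q/4$ blocks. Lemma 4.2 shows that $H$ can be evaluated at such a point without the signs in (8).

**Lemma 4.2** *If $s$ is $t$-blind, then $H(s)=\bar H_t(s)$, where*

$$\bar H_t=\max\{0,\min\{t/m,\ A_t-\tfrac14\}\}.$$

*Proof* We have $B_t\le\gamma$, so $\max\{0,H_t\}=\bar H_t$. Suppose that $t'\ne t$ and $H_{t'}>0$. Then $A_{t'}>1/4$. Fewer than $q/4$ blocks have $A_{t',l}<A_{t'}$, at most $q/2$ have $|B_{t',l}|>B_{t'}$, and at most $q/4$ have $|B_{t,l}|>\gamma$. Choose a block in none of these three classes.

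Put $a=|t'-t|/m\ge1/m$. Since $|\sin\vartheta|\ge a$, the second identity in (7) gives

$$a/4\le\gamma+B_{t'}+3N^{-2}.$$

As $2\gamma+3N^{-2}\le1/(8m)$, we obtain $B_{t'}-\gamma\ge a/8$. The term subtracted in $H_{t'}$ is thus at least $2a$. The first terms of $H_{t'}$ and $H_t$ differ by at most $2a$. Hence $H_{t'}\le H_t$. □

Identify a set $S$ of used indices with its sign vector $s$, equal to $1$ on $S$ and $-1$ elsewhere. Call $S$ *accepted* if

$$D(S)=|S|-\frac{qb}2+\frac b{102}H(s)\ge0. \tag{10}$$

By (9), adding an element increases $D$ by an amount in $[2/3,4/3]$. The empty set is rejected and the full set is accepted. Let $\Psi$ be the max–min function whose rows are the accepted sets. Then $\Psi(y)\ge a$ exactly when the level set $\{j:y_j\ge a\}$ is accepted.

**Lemma 4.3** *$\mathbb E[\Psi(y^m)-\Psi(y^0)]\ge4$.*

*Proof* Put $\rho=1/(1000q)$, so that $\rho\ge128/m$ and $\Lambda\rho=8$. Let

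$$S_0=\{j:u_j^0\ge\rho\},\qquad S_1=\{j:u_j^m\ge2\rho\}.$$

The probability that a phase lies in an arc differs from the normalized length of the arc by at most $1/(4m)$. Since $a\le\arcsin a\le\pi a/2$ on $[0,1]$,

$$\Pr(j\in S_0)\le\tfrac12-\tfrac\rho4,\qquad\Pr(j\in S_1)\ge\tfrac12-\tfrac{3\rho}2.$$

Moreover $\mathbb EA_{m,l}(S_1)\ge\mathbb E|u_j^m|-4\rho\ge0.6$.

By Hoeffding's inequality and (6), each of the following statements fails with probability at most $2N^{-5}$, for each block $l$:

$$|S_0|<\frac{qb}2,\qquad|S_1|\ge\frac{qb}2-\frac b{500},\qquad A_{m,l}(S_1)\ge\frac12,$$

$$|B_{0,l}(S_0)|\le\gamma,\qquad|B_{m,l}(S_1)|\le\gamma.$$

For the last two, condition on $\alpha$ in (8), with $t=0$ and $t=m$ respectively.

All these statements hold with probability at least $1-N^{-3}$. Lemma 4.2 then gives $H(S_0)=0$ and $H(S_1)\ge1/4$. Thus $S_0$ is rejected and $S_1$ is accepted, so $\Psi(u^m)-\Psi(u^0)\ge\rho$. This difference is always at least $-2$, so its mean is at least $\rho/2$. Multiply by $\Lambda$. □

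Lemma 4.4 shows that a smoothing with small curvature must reveal information about the hidden signs.

**Lemma 4.4** *Let $F$ be a random function, 1-Lipschitz in the maximum norm, with $\mathbb E[F(y^m)-F(y^0)]\ge4$. Suppose that a procedure supplies a $(1,K)$-smoothing $g$ of $F$, with $K\le m/(8\Lambda^2)$. Let $p^t$ be its output at $y^t$, with entries clipped to $[-N,N]$. Then, for some $t$,*

$$\mathbb E\langle p^t,v^t\rangle\ge\frac1{4\Lambda}.$$

*Proof* Taking $\|h\|_\infty=1$ in (2) gives $\|\nabla g\|_1\le3+K/2\le N$. In particular, clipping does not increase the error of the output. By (7),

$$y^{t+1}-y^t=\Lambda\sin\Delta\,v^t+e^t,\qquad\|e^t\|_\infty\le2\Lambda/m^2,$$

and $\|y^{t+1}-y^t\|_\infty\le2\Lambda/m$. Adding (2) over the $m$ steps, we obtain

$$2\le\mathbb E[g(y^m)-g(y^0)]\le\Lambda\sin\Delta\sum_{t<m}\mathbb E\langle\nabla g(y^t),v^t\rangle+\frac{(6+K)\Lambda+2K\Lambda^2}m.$$

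The last fraction is at most $3/4$, and $m\sin\Delta\le\pi/2$. Hence some term of the sum is at least $1/(2\Lambda)$. Replacing $\nabla g(y^t)$ by $p^t$ changes it by at most $1/N\le1/(4\Lambda)$. □

*Proof of Theorem 4.1* Take $q=1$ and $m=\big\lfloor\sqrt{N/(800\ln(QN^5))}\big\rfloor$. If $m<16\Lambda$, the lower bound follows from $K\ge1/4$ (Theorem 2.4) for sufficiently small $c$. Otherwise (6) holds, and $e^{-\gamma^2N/2}\le1/(QN^5)$.

Fix $t$. Let $\bar\Psi_t$ be the max–min function obtained by using $\bar H_t$ in (10); note that $\bar H_t$ also satisfies (9). Run the procedure at $y^t$ on $\Psi$ and on $\bar\Psi_t$, with the same randomness. The second run is independent of $w$, so its clipped output $\bar p$ satisfies $\mathbb E\langle\bar p,v^t\rangle=0$.

The points evaluated in the second run have at most $QN$ nonempty level sets. These sets are independent of $w$, so each fails to be $t$-blind with probability at most $2e^{-\gamma^2N/2}$. If all are $t$-blind, Lemma 4.2 and induction on the evaluations show that the two runs coincide. They therefore differ with probability at most $2N^{-4}$, and

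$$\mathbb E\langle p^t,v^t\rangle\le4N^{-2}<\frac1{4\Lambda}.$$

This holds for every $t$. Lemmas 4.3 and 4.4 give $K>m/(8\Lambda^2)$, which proves the lower bound.

The upper bound is randomized smoothing, as in [8]. Let $g(y)=\mathbb E\Psi(y+\xi)$, where the $\xi_j$ are independent with density $\omega(a)=\cos^2(\pi a/2)$ on $[-1,1]$. Then $|g-\Psi|\le1$. The variable $\omega'(\xi_j)/\omega(\xi_j)$ has mean zero and variance $\pi^2$. Differentiating the density gives

$$|h^T\nabla^2g(y)h|=\Big|\mathbb E\Big[\langle\nabla\Psi(y+\xi),h\rangle\sum_jh_j\frac{\omega'(\xi_j)}{\omega(\xi_j)}\Big]\Big|\le\pi\|h\|_\infty\|h\|_2\le\pi\sqrt N\|h\|_\infty^2.$$

Almost surely $\nabla\Psi(y+\xi)$ is a coordinate vector, which one value of $\Psi$ identifies. The average of $N^3$ samples has expected $\ell_1$ error at most $1/N$. □

*Remark 4.5* The min-sum problem of (10) can be solved within a factor of two from function values. Sort the indices by weight, and let $T$ be the shortest accepted initial segment. Let $U$ be the set of indices of weight less than $a$. If $U$ is accepted, then $T\subset U$. Otherwise put $d=-D(U)>0$. For every accepted $S$,

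$$|T\setminus U|\le\lceil3d/2\rceil\le2\lceil3d/4\rceil\le2|S\setminus U|.$$

Integrating over $a>0$ proves the claim. Thus an exact min-sum oracle always allows cost $\ln N$, whereas a factor-two approximation does not remove the lower bound.

## 5 Smoothing from a program for the function

Suppose now that the procedure receives a Boolean circuit deciding whether a set contains a row. The smoothing $g$ may depend on this circuit in any way.

Such a circuit yields a ReLU network of polynomial size that computes $\Psi$ exactly. Sort $y_{(1)}\ge\dots\ge y_{(N)}$, and put $d_k=y_{(k)}-y_{(k+1)}$. The numbers $\min\{\max\{y_j-y_{(k+1)},0\},d_k\}$ are $d_k$ times the indicator of a level set. Simulate the circuit on them, using min for AND, max for OR, and $a\mapsto d_k-a$ for NOT. The sum of the outputs over $k<N$ is $\Psi(y)-y_{(N)}$. A lower bound for circuits therefore also holds for procedures that receive a ReLU network.

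We make two assumptions. A quantity is *negligible* if it decays faster than every inverse polynomial.

**(A1)** *Indistinguishability obfuscation* [19]. A randomized polynomial-time algorithm $\mathcal O$, with security parameter $N$, maps each circuit to a circuit computing the same function. If two circuits of the same size, polynomial in $N$, compute the same function, then polynomial-size circuits distinguish their images with only negligible advantage.

**(A2)** *Injective one-way functions.* There is an injective polynomial-time map $\chi$ such that polynomial-size circuits recover a uniform $z\in\{0,1\}^d$ from $\chi(z)$ with probability negligible in $d$.

Jain, Lin and Sahai [20] construct obfuscation from well-studied hardness assumptions. Its use to obtain hard search problems from hard oracle instances appears in [21].

**Theorem 5.1** *Assume (A1) and (A2), and let $0<\nu<1/2$. No polynomial-time smoothing procedure has curvature at most $N^{1/2-\nu}$, for infinitely many $N$, on all max–min functions of $N$ variables given by circuits. The same holds for max–min functions given by ReLU networks.*

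For each $t$ we will construct a second circuit for the same function, which keeps the signs (8) locked. Any input at which Lemma 4.2 does not apply will supply the key. This requires a list-decodable code.

Let $N$ be large. Put $d=\lceil N^{\nu/6}\rceil$ and $k=\lceil6/\nu\rceil$, and choose a prime $q$ with $4kd^2<q\le8kd^2$. Put $b=\lfloor N/q\rfloor$ and $m=\lfloor\sqrt b/\ln N\rfloor$. Then (6) holds, and

$$d^k\ge N,\qquad q^k=N^{O(1)},\qquad\frac{\gamma^2b}2\ge\frac{\ln^2N}{800},\qquad\frac m{8\Lambda^2}\ge N^{1/2-\nu}. \tag{11}$$

Lemma 5.2 concatenates a Parvaresh–Vardy code [22,23] with a random code. We include the argument for these parameters.

**Lemma 5.2** *There is a map $W:\{0,1\}^d\to\{\pm1\}^{qb}$, computed by a polynomial-size circuit, with the following property. Given a rational $x\in[-1,1]^{qb}$ of polynomial encoding length, a polynomial-size circuit produces a list containing every $z$ for which*

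$$\Big|\sum_{j\in\text{block }l}x_jW_j(z)\Big|>\gamma b$$

*holds in more than $q/4$ blocks.*

*Proof* There is a map $\kappa:\mathbb F_q^k\to\{\pm1\}^b$ such that, for every $x'\in[-1,1]^b$, fewer than $b$ symbols $\zeta$ satisfy $|\langle x',\kappa(\zeta)\rangle|>\gamma b$. Indeed, a failure gives $b$ distinct symbols and signs with

$$\Big\langle x',\sum\pm\kappa(\zeta)\Big\rangle>\gamma b^2,$$

and $x'$ may then be replaced by a sign vector. For random $\kappa$, a union bound and Hoeffding's inequality bound the probability of failure by $(4q^k)^be^{-\gamma^2b^2/2}$. This is less than one by (11). Fix such a map, whose table has polynomial size.

Fix an irreducible $E\in\mathbb F_q[X]$ of degree $d$. Regard $z$ as a polynomial of degree less than $d$, and put $z_i=z^{d^i}\bmod E$ for $0\le i<k$. Index the blocks by $l\in\mathbb F_q$, and let block $l$ of $W(z)$ be $\kappa(z_0(l),\dots,z_{k-1}(l))$.

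Given $x$, collect all symbols whose images under $\kappa$ have inner product exceeding $\gamma b$ in absolute value with some block of $x$. There are fewer than $qb\le d^k$ of them. Linear algebra gives a nonzero polynomial $G$ in $k$ variables, of degree less than $d$ in each, that vanishes on all these symbols.

If $z$ satisfies the condition of the lemma, then $G(z_0(X),\dots,z_{k-1}(X))$ has more than $q/4$ roots. Its degree is less than $kd^2<q/4$, so it is zero. Reducing modulo $E$, we see that $z$ is a root of

$$G(Z,Z^d,\dots,Z^{d^{k-1}})$$

in the field $\mathbb F_q[X]/(E)$. This polynomial has degree less than $d^k$. It is nonzero, because distinct monomials of $G$ give distinct powers of $Z$. Berlekamp's algorithm [24] finds its roots deterministically, in time polynomial in $d^k$, $d$ and $q$. □

*Proof of Theorem 5.1* Suppose that such a procedure exists, and consider large $N$ for which it has the stated curvature. Draw the phases as in Sect. 4. Let $\mathcal C$ be the circuit that stores them and tests (10) in exact rational arithmetic. Pad it to a polynomial size that also suffices for the circuit $\mathcal C_t$ below, and give $\mathcal O(\mathcal C)$ to the procedure.

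By (11) and Lemmas 4.3 and 4.4, there are $t$ and $j$ with $\mathbb E[p_j^tv_j^t]\ge1/(4\Lambda N)$. Define $\alpha$ and $w$ by (8) for this $t$. From $\mathcal O(\mathcal C)$ and $\alpha$ we can compute $p^t$, and then draw a random sign $X$ with mean $p_j^t|v_j^t|/N$, up to exponentially small error. Thus

$$\mathbb E[Xw_j]\ge N^{-3}. \tag{12}$$

Choose $z,r\in\{0,1\}^d$ uniformly and independently, and put

$$\sigma_i=w_i\,W_i(z)\,(-1)^{r\cdot z},\qquad1\le i\le qb. \tag{13}$$

Masking by a codeword in this way follows [25]. The circuit $\mathcal C_t$ stores $t,\alpha,\sigma,r$ and $\chi(z)$. On a sign vector $s$, it applies Lemma 5.2 to $x_i=s_i\sigma_i|v_i^t|$ and tests each listed candidate against $\chi(z)$. There are two cases.

* If a candidate passes, it equals $z$, since $\chi$ is injective. The circuit recovers $w$ from (13) and the phases from (8), and tests (10).
* If no candidate passes, the circuit tests (10) with $\bar H_t$ in place of $H$. This requires only $t$ and $\alpha$.

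By (13),

$$|B_{t,l}(s)|=\frac1b\Big|\sum_{i\in\text{block }l}x_iW_i(z)\Big|.$$

In the second case, Lemma 5.2 therefore shows that $s$ is $t$-blind, and Lemma 4.2 shows that the answer is correct. So $\mathcal C_t$ and $\mathcal C$ agree on every input, for every choice of the phases, $z$ and $r$. Pad $\mathcal C_t$ to the size of $\mathcal C$.

Replacing $\mathcal O(\mathcal C)$ by $\mathcal O(\mathcal C_t)$ changes the expectation in (12) negligibly. Otherwise we could fix the phases, $z$ and $r$ that maximize the change, and the test $X=w_j$ would contradict (A1). After the replacement, therefore, $\mathbb E[Xw_j]\ge\beta$ with $\beta=N^{-3}/2$.

Since $w$ is uniform and independent of $(\alpha,z,r)$, so is $\sigma$. Given only $\chi(z)$ and $r$, we can thus sample $\alpha$ and $\sigma$, build $\mathcal O(\mathcal C_t)$, and compute $Y=X\sigma_j$ with the correct joint distribution. By (13),

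$$\mathbb E\big[Y\,W_j(z)\,(-1)^{r\cdot z}\big]\ge\beta.$$

For at least a fraction $\beta/2$ of the strings $z$, it follows that

$$\big|\mathbb E[\,Y(-1)^{r\cdot z}\mid z\,]\big|\ge\beta/2.$$

The Goldreich–Levin theorem [26] turns a predictor with correlation at least $\beta/2$ with $r\mapsto(-1)^{r\cdot z}$ into a list that contains $z$ with probability at least $1/2$. It uses polynomially many operations and calls in $d$ and $1/\beta$. Apply it to $Y$ and to $-Y$, and test the candidates with $\chi$. This inverts $\chi$ with probability at least $\beta/4$. Since $N\le d^k$, it contradicts (A2). □

The same proof applies to the Euclidean problem of [11]. It is convenient to rescale the Euclidean norm to $\|x\|=\|x\|_2/\sqrt N$. We say that a circuit *gives* a function if it computes its exact rational value at all points whose coordinates have $N$ binary digits before and after the point.

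**Corollary 5.3** *Assume (A1) and (A2), and let $0<\nu<1/2$. Use $\|\cdot\|$ in (2). No polynomial-time smoothing procedure has curvature at most $N^{1/2-\nu}$, for infinitely many $N$, on all functions on $\mathbb R^N$ that are 1-Lipschitz for $\|\cdot\|$ and are given by circuits.*

*Proof* Put

$$F(x)=\frac{\Lambda}{34q}\,H\big(\operatorname{clip}(x/\Lambda)\big),$$

where each used coordinate is clipped to $[-1,1]$. By (9) and $N\le2qb$, the function $F$ is 1-Lipschitz for $\|\cdot\|$.

The mean of $(u_j^m)^2$ is within $2N^{-2}$ of $1/2$. As in Lemma 4.3, with probability at least $1-N^{-3}$ the vector $u^0$ is $0$-blind, $u^m$ is $m$-blind, and $A_m(u^m)\ge0.45$. In that event $F(y^0)=0$ and $F(y^m)\ge47$. Since $0\le F\le177$, we have $\mathbb E[F(y^m)-F(y^0)]\ge4$.

Lemma 4.4 applies because $\|\cdot\|\le\|\cdot\|_\infty$. Lemmas 4.2 and 5.2 cover rational points of the cube, so $\mathcal C$ and $\mathcal C_t$ can output the value of $F$ in lowest terms. The rest of the proof of Theorem 5.1 is unchanged. □

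Randomized smoothing attains curvature $O(\sqrt N)$ in the Euclidean setting too [8,11], so the exponent $1/2$ is optimal in both results. The networks in Theorem 5.1 use subtraction. We do not know whether polylogarithmic cost can be attained efficiently for every polynomial-size network that uses only max and min, with shared subexpressions.

## 6 Example

*Example 1* Let $y$ be a $k\times k$ matrix, and consider the bottleneck assignment value

$$\Psi(y)=\max_{\sigma}\min_{1\le a\le k}y_{a,\sigma(a)},$$

where $\sigma$ ranges over the permutations. Here $N=k^2$, $M_I=k!$ and $M_J=k$.

Formula (3) has $k!$ terms, and its error at $y=0$ is $\ln(k!)/\epsilon$. Its error tends to zero when the diagonal stays at zero and the other entries tend to $-\infty$. No additive constant can therefore bring its uniform error below $\ln(k!)/(2\epsilon)$.

In (4), the set $P$ consists of the doubly stochastic matrices, and

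$$\Psi_\epsilon(y)=\frac{\ln k}\epsilon-\frac1\epsilon\ln\min\Big\{\sum_{a,a'}\eta_{a,a'}^2e^{-\epsilon y_{a,a'}}:\ \eta\ge0,\ \eta\mathbf 1=\eta^T\mathbf 1=\mathbf 1\Big\}.$$

This requires one quadratic program with $k^2$ variables. The error lies in $[0,3\ln k/\epsilon]$ for every $y$, and the curvature is at most $\epsilon$. For $k=100$, the error of (3) reaches about $363.7/\epsilon$, while that of (4) never exceeds $13.9/\epsilon$.
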